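\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tNL}{\theta_{\mathrm{NL}}}
\newcommand{\bPi}{\overline{\Pi}}
\newcommand{\db}{\bar\partial}
\DeclareMathOperator{\He}{H}
\DeclareMathOperator{\Rea}{Re}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\diag}{diag}

\title{On complex Jacobian inequalities and the angular stability radius for real nonlinear perturbations}
\author{Claude}
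\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The real angular stability radius is the least phase that a real matrix needs in order to destabilize a feedback loop. We study this quantity for memoryless Lipschitz nonlinearities, measured by the phases of their Jacobians. Our basic result is not limited to phase bounds. Suppose that the real Jacobians of a map satisfy a concave quadratic matrix inequality with a complex Hermitian coefficient $\Pi$, and that the segment from $\Pi$ to $\bPi$ contains no singular matrix. Then the map admits the dynamic multiplier $\sin(\omega/2)\,\Pi(\Pi^{-1}\bPi)^{\omega/2\pi}$. The map need not be a gradient, and the Popov and elementary Zames--Falb multipliers are limiting cases.

We use this to prove a necessary and sufficient nonlinear small phase theorem. Let $0<a,b<\pi$ and $0\le\alpha<\pi/2$. All stable continuous-time plants, of all sizes, with phases in $(-a,b)$ at nonnegative frequencies tolerate all nonlinearities of phase at most $\alpha$ if and only if $\max\{a,b\}+\alpha\le\pi$ and $a+b\le\pi$. We also show that, in large dimension, the extra margin that a small second phase gives against real matrices can vanish against real nonlinearities.
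\end{abstract}

\tableofcontents

\section{Introduction}

Let $M$ be a sectorial matrix with phases $\pi>\mu_1\ge\dots\ge\mu_n>-\pi/2$, where $\mu_1>\pi/2$. A complex sectorial $\Delta$ needs phase $\pi-\mu_1$ to make $I+M\Delta$ singular \cite{Wang}. Khong, Mao, Qiu and Ringh \cite{KMQR} introduced the corresponding radius $\theta_\R(M)$ for real strictly accretive $\Delta$. For complex symmetric $M$ with $n\ge2$, they proved that
\begin{equation}\label{eq:source}
\theta_\R(M)=
\begin{cases}
\arccos\Big(-\dfrac{\cos((\mu_1+\mu_2)/2)}{\cos((\mu_1-\mu_2)/2)}\Big), & \mu_1+\mu_2>\pi,\\[1.5ex]
\infty, & \mu_1+\mu_2\le\pi,
\end{cases}
\end{equation}
with a mirrored statement for $\overline M$. They proposed carrying the theory over to linear and nonlinear systems.

The nonlinear counterpart of a real matrix is a memoryless map $F:\R^n\to\R^n$, and a natural counterpart of a phase bound is a bound on the phases of the Jacobian $F'(x)$. This bound is hard to use. The small phase theorem rests on the inequality $\Rea(e^{\ii\beta}z^*\Delta z)\ge0$ for \emph{complex} vectors $z$, whereas $F$ accepts only real arguments. Integrating the inequality along a line segment shows that $F$ is monotone, and all information about $\beta$ is lost. The same happens for every complex quadratic constraint on a real Jacobian: a segment sees only its real part.

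In this paper, we recover the imaginary part by integrating over a surface. Theorem~\ref{thm:main} shows that a concave complex quadratic constraint on the Jacobian is, under a nonsingularity condition, equivalent to an explicit frequency-domain inequality for the map. One consequence is that a constant complex separator, valid at nonnegative frequencies, certifies stability for nonlinear perturbations as well as linear ones (Corollary~\ref{cor:separator}). We then determine exactly which constant phase bounds guarantee stability in all dimensions (Theorem~\ref{thm:smallphase}). The answer contains a condition that is absent from the linear theory. Finally, Theorem~\ref{thm:second} shows that \eqref{eq:source} does not extend to nonlinear perturbations, and identifies the bound that replaces it.

\begin{remark}[Related work]
The multipliers of Popov \cite{Popov}, O'Shea \cite{OShea}, and Zames and Falb \cite{ZF} rely on a potential. For multivariable maps, the full Zames--Falb class applies only to gradients of convex functions \cite{SK}. Real full-block constraints on slopes are combined with these multipliers in \cite{FS}. For limitations and exactness of the Zames--Falb test, see \cite{WCH,KS,Kharitenko}. The nonlinear phase in \cite{Chen} is defined through the Hilbert transform. For a scalar static map with gain between $k_1$ and $k_2$, it is estimated there by $\arcsin\frac{k_2-k_1}{k_2+k_1}$, which reduces to passivity when the gain is unrestricted. Angle-bounded and $n$-cyclically monotone operators \cite{BH} also lie between gradients and monotone maps, but they are defined by global inequalities. To our knowledge, the literature contains no multiplier theorem for general complex constraints on the Jacobian.
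\end{remark}

The paper is organized as follows. Section~\ref{sec:background} formulates the problem, and Section~\ref{sec:main} states the results. Section~\ref{sec:proof1} proves the multiplier theorem, Section~\ref{sec:proof2} proves the two theorems on the angular radius, and Section~\ref{sec:conclusion} describes what remains open.

\section{Background, problem formulation, and initial analysis}\label{sec:background}

\paragraph{Notation}
For a matrix $A$, we write $A^T$, $A^*$ and $\overline A$ for its transpose, conjugate transpose and entrywise conjugate. We put $\He(A)=\frac12(A+A^*)$ and $\Rea A=\frac12(A+\overline A)$. The principal argument of $z\ne0$ is $\angle z$. When $\C^L$ is identified with $\R^{2L}$, its inner product is $\langle u,u'\rangle=\Rea\sum_k u_k\overline{u'_k}$. Fourier transforms use the kernel $e^{-\ii\omega t}$. Lipschitz means globally Lipschitz, and conditions on $F'(x)$ are required for almost every $x$.

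\subsection{Phases of matrices, plants, and nonlinear maps}

A square matrix $M$ is sectorial if its numerical range $W(M)=\{z^*Mz:\|z\|=1\}$ omits $0$. Its smallest and largest phases are then the extreme arguments on $W(M)$; see \cite{Wang}.

A \emph{plant} is a system $G(s)=C(sI-A)^{-1}B+D$ with real matrices and $A$ Hurwitz. For $0<a,b<\pi$, let $\cG(a,b)$ be the set of square plants, of any size, such that
\[
W(G(\ii\omega))\subset\{z\neq0: -a<\angle z<b\}\qquad\text{for all }\omega\in[0,\infty].
\]
For $0\le\alpha<\pi/2$, let $\cK[\alpha]$ be the set of real square matrices whose numerical range lies in $\{\rho e^{\ii\varphi}:\rho\ge0,\ |\varphi|\le\alpha\}$. In each size, this is a closed convex cone that is invariant under real congruence and contains the positive semidefinite matrices. Let $\cN[\alpha]$ be the set of Lipschitz maps with $F(0)=0$ and $F'(x)\in\cK[\alpha]$. No common Lipschitz constant is imposed.

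\subsection{Problem formulation and initial analysis}

For an $n\times m$ plant $G$ and a Lipschitz map $F:\R^n\to\R^m$ with $F(0)=0$, consider the loop
\begin{equation}\label{eq:loop}
\dot\xi=A\xi-By+d,\qquad x=C\xi-Dy,\qquad y=F(x).
\end{equation}
We call $(G,F)$ \emph{stable} if $x\mapsto x+DF(x)$ has a Lipschitz inverse on $\R^n$, and there is a $\gamma$ such that $\|\xi\|_2\le\gamma\|d\|_2$ whenever $\xi(0)=0$ and $d\in L_2[0,\infty)$. Every state can be reached with a compactly supported $d$. Hence, in a stable loop, every unforced solution has $\xi,\dot\xi\in L_2$ and tends to zero.

The \emph{nonlinear angular stability radius} of a square plant is
\[
\tNL(G):=\inf\{\alpha\in[0,\pi/2): (G,F)\text{ is not stable for some }F\in\cN[\alpha]\},
\]
where $\inf\emptyset=\infty$. All our upper bounds on it come from oscillations.

\begin{lemma}[Oscillations]\label{lem:osc}
Let $y(t)=\Rea\sum_{k=1}^L w_ke^{\ii\omega_kt}$ be periodic and not identically zero, and let $x(t)=-\Rea\sum_{k=1}^L G(\ii\omega_k)w_ke^{\ii\omega_kt}$. If $F(x(t))=y(t)$ for all $t$, then $(G,F)$ is not stable.
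\end{lemma}

\begin{proof}
The periodic solution of $\dot\xi=A\xi-By$ solves \eqref{eq:loop} with $d=0$. Stability would force $\xi=0$. Then $x+DF(x)=0$, so $x=0$ and $y=0$.
\end{proof}

\begin{proposition}[Linear destabilization of two copies]\label{prop:double}
Let $0<\omega_0<\infty$ and $0\le\alpha<\pi/2$. If $-w^*G(\ii\omega_0)w$ is nonzero and has argument in $[-\alpha,\alpha]$ for some $w$, then $(G\oplus G,F)$ is not stable for some linear $F\in\cN[\alpha]$.
\end{proposition}

\begin{proof}
Put $z=-G(\ii\omega_0)w$ and $\Delta=ww^*/(w^*z)$. As a real matrix on $\C^n=\R^{2n}$, $\Delta$ is unitarily similar to $\Delta\oplus\overline\Delta$, so it lies in $\cK[\alpha]$. It maps $ze^{\ii\omega_0t}$ to $we^{\ii\omega_0t}$, and Lemma~\ref{lem:osc} applies.
\end{proof}

\subsection{Complex Jacobian inequalities}

Let $\Pi$ be a complex Hermitian matrix of size $n+m$, with lower right $m\times m$ block $\Pi_{22}\preceq0$. The real $m\times n$ matrices $\Delta$ such that
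\begin{equation}\label{eq:lmi}
\begin{bmatrix}I\\ \Delta\end{bmatrix}^T\Pi\begin{bmatrix}I\\ \Delta\end{bmatrix}\succeq0
\end{equation}
form a closed convex set. We say that $\Pi$ is \emph{admissible} for a Lipschitz map $F$ if $\Pi_{22}\preceq0$ and $F'(x)$ satisfies \eqref{eq:lmi}. For example,
\begin{equation}\label{eq:Pibeta}
\Pi_\beta:=\begin{bmatrix}0&e^{-\ii\beta}I\\ e^{\ii\beta}I&0\end{bmatrix},\qquad |\beta|\le\frac\pi2-\alpha,
\end{equation}
is admissible for every $F\in\cN[\alpha]$.

We call $\Pi$ \emph{regular} if every convex combination of $\Pi$ and $\bPi$ is nonsingular. Then $T:=\Pi^{-1}\bPi$ has no eigenvalue in $(-\infty,0]$, so its principal powers exist. Define the continuous $2\pi$-periodic function $\Psi_\Pi$ by
\begin{equation}\label{eq:Psi}
\Psi_\Pi(\omega):=\sin(\omega/2)\,\Pi\,(\Pi^{-1}\bPi)^{\omega/2\pi},\qquad 0\le\omega\le2\pi.
\end{equation}
Since $\Pi T=T^*\Pi$ and $\overline T=T^{-1}$, the matrix $\Psi_\Pi(\omega)$ is Hermitian and $\Psi_\Pi(-\omega)=\overline{\Psi_\Pi(\omega)}$. The factor after the sine is the usual expression for a weighted geometric mean, applied here to indefinite matrices; compare \cite{Drury} for accretive matrices.

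\begin{remark}[Regularity]\label{rem:regular}
If $\Pi$ is admissible for an $\ell$-Lipschitz map $F$, then $\Pi+\varepsilon\diag((\ell^2+1)I,-I)$ is admissible and regular for every $\varepsilon>0$. Indeed, this matrix and its conjugate are both positive definite on the graph of a Jacobian of $F$ and negative definite on $0\oplus\C^m$. Their convex combinations therefore have $n$ positive and $m$ negative eigenvalues.
\end{remark}

\section{Main results}\label{sec:main}

\begin{theorem}[Multipliers from complex Jacobian inequalities]\label{thm:main}
Let $F:\R^n\to\R^m$ be Lipschitz, and let $\Pi$ be Hermitian and regular with $\Pi_{22}\preceq0$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $F'(x)$ satisfies \eqref{eq:lmi} for almost every $x$.
\item For every $N\ge2$ and all $x_0,\dots,x_{N-1}\in\R^n$,
\begin{equation}\label{eq:cyclic}
\sum_{j=1}^{N-1}\hat v_j^*\,\Psi_\Pi(2\pi j/N)\,\hat v_j\ge0,
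\qquad\text{where}\quad
v_k:=\begin{bmatrix}x_k\\F(x_k)\end{bmatrix}=\sum_{j=0}^{N-1}\hat v_je^{2\pi\ii jk/N}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof1}.
\end{proof}

In the language of integral quadratic constraints \cite{MR}, the theorem gives the following.

\begin{corollary}[Integral quadratic constraints]\label{cor:iqc}
Let $\Pi$ be admissible for $F$, let $F(0)=0$, and put $v=(x,F(x))$ for a real signal $x$.
\begin{enumerate}[label=(\alph*)]
\item If $\Pi$ is regular, $x\in\ell_2(\Z)$ and $h$ is a positive integer, then $\int_0^{2\pi}\hat v^*\Psi_\Pi(h\omega)\hat v\,d\omega\ge0$.
\item If $\Pi$ is regular, $x\in L_2(\R)$ and $h>0$, then $\int_0^{\infty}\hat v^*\Psi_\Pi(h\omega)\hat v\,d\omega\ge0$.
\item If $x\in H^1(\R)$, then $\int_0^\infty\omega\,\hat v^*\Pi\hat v\,d\omega\ge0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For finitely supported $x$ and large $N$, the sum in \eqref{eq:cyclic} is a positive multiple of a Riemann sum for the integral in (a) with $h=1$. This case follows by letting $N\to\infty$ and using density. Now apply it to the sequences $k\mapsto x(\tau+kh)$. Summing over $\tau=0,\dots,h-1$ gives (a), and integrating over $\tau\in[0,h]$ gives (b). In the latter, positive and negative frequencies contribute equally.

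For (c), Remark~\ref{rem:regular} lets us assume that $\Pi$ is regular. We have $v\in H^1$. For $\omega>0$, the matrix $2\Psi_\Pi(h\omega)/h$ is bounded by a constant times $\omega$ and tends to $\omega\Pi$ as $h\to0$. Dominated convergence in (b) gives (c).
\end{proof}

\begin{remark}[Special cases]
For $\Pi_\beta$ with $|\beta|<\pi/2$, the lower left block of $2\Psi_\Pi$ is $2\sin(\omega/2)e^{\ii\beta(1-\omega/\pi)}I$. If $F$ is the gradient of a convex function, we may let $\beta\to\pm\pi/2$. This gives the elementary Zames--Falb multipliers $1-e^{\mp\ii\omega}$, while (c) gives the Popov multiplier. In general, $\Pi$ may combine gain bounds, different angles in coupled channels, and structural information. If the Jacobians lie in a polytope, it suffices to impose \eqref{eq:lmi} at its vertices.
\end{remark}

\begin{corollary}[Constant complex separators]\label{cor:separator}
Let $\Pi$ be admissible for $F$, with $F(0)=0$, and let $G$ be a plant such that
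\begin{equation}\label{eq:fdi}
\Gamma(\omega)^*\Pi\,\Gamma(\omega)\prec0\quad\text{for all }\omega\in[0,\infty],
\qquad \Gamma(\omega):=\begin{bmatrix}-G(\ii\omega)\\I\end{bmatrix}.
\end{equation}
If $(G,\Delta_0)$ is stable for one real matrix $\Delta_0$ satisfying \eqref{eq:lmi}, then $(G,F)$ is stable.
\end{corollary}

\begin{proof}
We first remove $D$. Let $\cK$ be the closed convex hull of those Jacobians of $F$ that satisfy \eqref{eq:lmi}. It is compact, and mollification shows that $F(x)-F(x')\in\cK(x-x')$ for all $x,x'$. By \eqref{eq:lmi} and \eqref{eq:fdi} at $\omega=\infty$, the matrix $I+D\Delta$ is nonsingular for every $\Delta\in\cK$. Thus $x\mapsto x+DF(x)$ is bi-Lipschitz. Its image is closed, and open by invariance of domain, so it is onto.

In the coordinates $(x+Dy,y)$, the graph of $F$ is therefore again the graph of a Lipschitz map, and the plant becomes $G-D$. Bi-Lipschitz maps preserve null sets, so \eqref{eq:lmi} still holds almost everywhere for the transformed $\Pi$. Its lower right block is negative definite by \eqref{eq:fdi}. Hence we may assume that $D=0$.

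We now use the homotopy argument of \cite{MR}. By convexity, $\Pi$ is admissible for $F_\tau(x)=(1-\tau)\Delta_0x+\tau F(x)$, $0\le\tau\le1$. Since $\Gamma(0)$ is real, $\Gamma^*(\Rea\Pi)\Gamma\prec0$ near $\omega=0$. Together with \eqref{eq:fdi}, this gives $\varepsilon,\delta>0$ such that
\[
\Gamma^*(\varepsilon\Rea\Pi+\omega\Pi)\Gamma\preceq-2\delta(1+\omega)I\qquad\text{for all }\omega\ge0.
\]
Suppose that $(G,F_\tau)$ is stable. Let $\xi(0)=0$ and $d\in L_2$, and extend all signals by zero to $t<0$. Then $x\in H^1(\R)$. The signal $v=(x,y)$ satisfies $v^T(\Rea\Pi)v\ge0$ pointwise, because $y(t)=\Delta(t)x(t)$ with $\Delta(t)$ satisfying \eqref{eq:lmi}. Moreover, $\hat v=\Gamma\hat y+(\hat e,0)$, where $\hat e=C(\ii\omega I-A)^{-1}\hat d$. Corollary~\ref{cor:iqc}(c) yields
\[
0\le\int_0^\infty\hat v^*(\varepsilon\Rea\Pi+\omega\Pi)\hat v\,d\omega
\le\int_0^\infty(1+\omega)\big(c\|\hat e\|^2-\delta\|\hat y\|^2\big)\,d\omega
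\]
for a constant $c$. It follows that $\|y\|_2\le c'\|d\|_2$, and so $\|\xi\|_2\le\gamma\|d\|_2$, with $\gamma$ independent of $\tau$.

By causality, this bound also holds on finite intervals. Replacing $\tau$ by $\tau'$ adds to $d$ a term of size at most $c''|\tau-\tau'|\,\|\xi\|$, where $c''$ is independent of $\tau,\tau'$. Hence $(G,F_{\tau'})$ is stable if $\gamma c''|\tau-\tau'|<1$. Finitely many steps lead from $\tau=0$ to $\tau=1$.
\end{proof}

The next corollary is a state-space form of this result.

\begin{corollary}[Complex Demidovich condition]\label{cor:demidovich}
Let $f:\R^n\to\R^n$ be $C^1$ and Lipschitz, with $f(0)=0$ and $f'(0)$ Hurwitz. Suppose that there are complex Hermitian matrices $P$ and $Q\succeq0$ with
\[
\He\big((P-\ii Q)f'(x)\big)\preceq-I\qquad\text{for all }x.
\]
Then the origin is globally asymptotically stable for $\dot x=f(x)$.
\end{corollary}

\begin{proof}
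Put $A=f'(0)$, $G(s)=(sI-A)^{-1}$, $F(x)=Ax-f(x)$ and $\Delta_0=F'(0)=0$. For small $\varepsilon>0$, the Hermitian form
\[
-\Rea\big(x^*(P-\ii Q)(Ax-y)\big)-\varepsilon\|y\|^2
\]
is admissible for $F$. On $x=-G(\ii\omega)y$ it equals $-\omega x^*Qx-\varepsilon\|y\|^2$, so \eqref{eq:fdi} holds. Corollary~\ref{cor:separator} gives global attractivity, and the linearization gives local stability.
\end{proof}

For $Q=0$ this is the classical condition of Demidovich \cite{Pavlov}. The matrix $Q$ encodes the restriction to $\omega\ge0$, as in the generalized KYP lemma \cite{IH}. We now return to the angular radius.

\begin{theorem}[Nonlinear small phase theorem]\label{thm:smallphase}
Let $0<a,b<\pi$ and $0\le\alpha<\pi/2$. The loop $(G,F)$ is stable for all $G\in\cG(a,b)$ and all $F\in\cN[\alpha]$ of matching size if and only if
\begin{equation}\label{eq:smallphase}
\max\{a,b\}+\alpha\le\pi\qquad\text{and}\qquad a+b\le\pi.
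\end{equation}
If $a+b>\pi$, stability fails for some plant of the form $gI$ and some gradient of a convex function.
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof2}.
\end{proof}

For linear $F$, the first inequality in \eqref{eq:smallphase} is already sufficient, by the linear small phase theorem \cite{CWKQ}. The second is needed because a nonlinearity can couple a lag at one frequency to a lead at another.

The last theorem concerns the role of the second phase in \eqref{eq:source}. Let $\mathcal H_\varepsilon$ be the set of diagonal plants in $\cG(\varepsilon,\varepsilon)$, of any size.

\begin{theorem}[The largest phase is the sharp bound]\label{thm:second}
Let $G$ be a plant such that $G(\ii\omega)$ is sectorial with phases in $(-\pi,\pi)$ for all $\omega\in[0,\infty]$. Let $-a$ and $b$ be the smallest and largest phases over these frequencies. Assume that $a+b<\pi$ and $\mu:=\max\{a,b\}>\pi/2$. Then, for every $0<\varepsilon<\pi-\mu$,
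\[
\tNL(G)\ \ge\ \pi-\mu\ =\ \tNL(G\oplus G)\ =\ \inf_{H\in\mathcal H_\varepsilon}\tNL(G\oplus H).
\]
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof2}.
\end{proof}

\begin{remark}
If $G$ in Theorem~\ref{thm:second} is scalar, then $G\oplus H$ is diagonal. By \eqref{eq:source} and its mirrored version, its real angular stability radius is infinite at every frequency. Its nonlinear radius can nevertheless be arbitrarily close to the complex radius $\pi-\mu$. An example is $G(s)=(s+10)^2/(s+1)^2$, for which $\pi-\mu=\pi-2\arcsin(9/11)\approx70.2^\circ$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

We extend the data $v_0,\dots,v_{N-1}$ to a function on an $N$-sheeted plane, with one data point at infinity on each sheet. The extension is a critical point of an indefinite energy built from $\Pi$, and its energy is a positive multiple of the sum in \eqref{eq:cyclic}. Moving the extension onto the graph of $F$ cannot increase the energy. On that graph, the energy density is nonnegative.

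\begin{remark}
The surface plays the role of the witness plane in \cite{KMQR}: its two real tangent vectors form the complex vector on which \eqref{eq:lmi} is tested. The functions below are, up to an exponential factor, branched solutions of the modified Helmholtz equation. Solutions of this kind go back to Sommerfeld's work on diffraction \cite{Sommerfeld}.
\end{remark}

Throughout this section, $(r,\varphi)\in(0,\infty)\times\R$ and
\[
\partial:=\tfrac12e^{-\ii\varphi}\big(\partial_r-\tfrac{\ii}{r}\partial_\varphi\big),\qquad
\db:=\tfrac12e^{\ii\varphi}\big(\partial_r+\tfrac{\ii}{r}\partial_\varphi\big),\qquad
\sigma:=e^{2r\cos\varphi}.
\]
These are the Wirtinger derivatives in $re^{\ii\varphi}$, and $\partial\sigma=\db\sigma=\sigma$.

\subsection{Auxiliary results}

We use the following standard facts about the modified Bessel functions $K_\lambda=K_{-\lambda}$ of real order \cite{GR}. They satisfy
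\[
K_\lambda'(z)\pm(\lambda/z)K_\lambda(z)=-K_{\lambda\mp1}(z),\qquad |K_\lambda(z)|\le K_\lambda(\Rea z)\qquad(\Rea z>0).
\]
For $0<\lambda<1$, $K_\lambda(\rho)$ is $O(\rho^{-\lambda})$ as $\rho\to0$ and $O(e^{-\rho})$ as $\rho\to\infty$. In this range, \cite[6.611.3]{GR} gives
\[
\int_0^\infty e^{-\rho\cos\psi}K_\lambda(\rho)\,d\rho=\frac{\pi\sin\lambda\psi}{\sin\pi\lambda\,\sin\psi},\qquad 0<|\psi|<\pi.
\]
Since $e^{\ii\nu\psi}\sin((1-\nu)\psi)+e^{\ii(\nu-1)\psi}\sin\nu\psi=\sin\psi$, we obtain, for $0<\nu<1$ and $|\psi|<\pi$,
\begin{equation}\label{eq:laplace}
\frac{\sin\pi\nu}{\pi}\int_0^\infty e^{-\rho\cos\psi}\big(e^{\ii\nu\psi}K_{1-\nu}(\rho)+e^{\ii(\nu-1)\psi}K_\nu(\rho)\big)\,d\rho=1.
\end{equation}

\begin{lemma}[Scalar extension]\label{lem:scalar}
There are functions $u=u_\nu(r,\varphi;\beta)$, $0<\nu<1$, smooth in $(r,\varphi)$ and holomorphic in the strip $|\Rea\beta|<\pi/2$, with the following properties.
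\begin{enumerate}[label=(\alph*)]
\item $\db(\sigma\partial u)+e^{-2\ii\beta}\partial(\sigma\db u)=0$.
\item $u(r,\varphi+2\pi)=e^{2\pi\ii\nu}u(r,\varphi)$ and $\overline{u_\nu(r,\varphi;\beta)}=u_{1-\nu}(r,\varphi;\bar\beta)$.
\item For each $\nu$ and each compact set of $\beta$ in the strip, there are $C,\delta>0$ such that
\[
|\partial u|+|\db u|\le Cr^{\delta-1}e^{-r\cos\varphi-\delta r},
\qquad\text{and}\qquad
|u-1|\le Ce^{-r\cos\varphi}\ \text{ if }|\varphi|\le\pi.
\]
\item $\displaystyle\int_0^\infty\sigma\big(e^{\ii\varphi}\partial u-e^{-2\ii\beta}e^{-\ii\varphi}\db u\big)\Big|_{\varphi=\pi}\,dr=e^{\ii\pi\nu}e^{-2\ii\nu\beta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\kappa=\sec\beta$ and $c_\pm=\kappa e^{\pm\ii\beta}/2$, so that $c_++c_-=1$. Both numbers $\kappa\pm\tan\beta=\tan(\pi/4\pm\beta/2)$ have positive real part. Hence
\begin{equation}\label{eq:gap}
\Rea\kappa>|\Rea\tan\beta|.
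\end{equation}
Define
\[
k_\lambda:=\frac{2\sin\pi\nu}{\pi}\,e^{-\kappa r\cos(\varphi-\beta)}K_\lambda(\kappa r)\,e^{\ii\lambda(\varphi-\beta)}.
\]
The Bessel recurrences give $\partial k_\lambda=-c_-(k_\lambda+k_{\lambda-1})$ and $\db k_\lambda=-c_+(k_\lambda+k_{\lambda+1})$. The system
\begin{equation}\label{eq:du}
\partial u=c_-k_{\nu-1},\qquad \db u=c_+k_\nu
\end{equation}
is therefore compatible, and it has a solution on the simply connected domain $(0,\infty)\times\R$. Every solution satisfies $\partial\db u+c_+\partial u+c_-\db u=0$. Multiplying by $\sigma/c_+$ gives (a).

Since $\kappa\cos(\varphi-\beta)=\cos\varphi+\tan\beta\sin\varphi$, the first bound in (c) follows from \eqref{eq:gap} and the bounds on $K_\nu$ and $K_{1-\nu}$. This bound shows that $u$ has a limit as $r\to0$, independent of $\varphi$. We normalize the limit to be zero. Then
\begin{equation}\label{eq:u}
u=\frac{\sin\pi\nu}{\pi}\int_0^r\kappa e^{-\kappa\rho\cos(\varphi-\beta)}
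\big(e^{\ii\nu(\varphi-\beta)}K_{1-\nu}(\kappa\rho)+e^{\ii(\nu-1)(\varphi-\beta)}K_\nu(\kappa\rho)\big)\,d\rho,
\end{equation}
which gives (b) and holomorphy in $\beta$.

Suppose first that $\beta$ is real. Then \eqref{eq:u} and \eqref{eq:laplace} with $\psi=-\beta$ give $u(\infty,0)=1$. By \eqref{eq:du} and the substitution $\rho=\kappa r$, the integral in (d) equals
\[
e^{\ii\nu(\pi-\beta)}\frac{\sin\pi\nu}{\pi}\int_0^\infty e^{-\rho\cos\beta}\big(K_{1-\nu}(\rho)+e^{-\ii\beta}K_\nu(\rho)\big)\,d\rho.
\]
By \eqref{eq:laplace} with $\psi=\beta$, this is $e^{\ii\nu(\pi-2\beta)}$. The first bound in (c) shows that $u(\infty,0)$ and the integral in (d) are holomorphic in $\beta$. Both identities therefore hold on the whole strip.

It remains to bound $u-1$. For $|\varphi|\le\pi/2$, the derivatives of $u$ decay exponentially, so $u(\infty,\varphi)=1$. Integrating $\partial_ru$ from $r$ to $\infty$ gives the bound there. For $\pi/2\le|\varphi|\le\pi$, we integrate from $0$ to $r$ and use $\cos\varphi\le0$.
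\end{proof}

\subsection{The energy of the extension}

Let $v_k$ and $\hat v_j$ be as in \eqref{eq:cyclic}, with indices modulo $N$. Put $\Theta:=\frac{\ii}{2}\log T$, where $T=\Pi^{-1}\bPi$ and the logarithm is principal. The matrix $\Theta$ is real because $\overline T=T^{-1}$. Its spectrum lies in $|\Rea\beta|<\pi/2$, and $T^\nu=e^{-2\ii\nu\Theta}$. Using the holomorphic functional calculus, define
\begin{equation}\label{eq:v}
v(r,\varphi):=\hat v_0+\sum_{j=1}^{N-1}u_{j/N}(r,\varphi;\Theta)\,\hat v_j.
\end{equation}
By Lemma~\ref{lem:scalar}(b), $v$ is real and has period $2\pi N$ in $\varphi$. Let $\Omega_k=\{|\varphi-2\pi k|\le\pi\}$. Cauchy's formula transfers the bounds in Lemma~\ref{lem:scalar}(c) to
\begin{equation}\label{eq:bounds}
\|\partial v\|\le Cr^{\delta-1}e^{-r\cos\varphi-\delta r},
\qquad
\|v-v_k\|\le Ce^{-r\cos\varphi}\ \text{ on }\Omega_k.
\end{equation}
For real $C^1$ functions of period $2\pi N$ that obey the first bound, define the symmetric bilinear form
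\[
\cE(f,g):=4\Rea\int_0^{2\pi N}\!\!\int_0^\infty\sigma\,(\partial g)^*\,\Pi\,\partial f\;r\,dr\,d\varphi.
\]
The integral converges absolutely.

\begin{proposition}[Energy identity]\label{prop:energy}
Let $\tilde v$ be a real $C^1$ function of period $2\pi N$ that satisfies both bounds in \eqref{eq:bounds}, possibly with another $C$. Then
\[
\cE(v,\tilde v)=2N\sum_{j=1}^{N-1}\hat v_j^*\,\Psi_\Pi(2\pi j/N)\,\hat v_j.
\]
\end{proposition}

\begin{proof}
Expanding $\partial\tilde v$ gives $\cE(v,\tilde v)=\iint(\partial_r\tilde v^TJ_1+\partial_\varphi\tilde v^TJ_2)\,dr\,d\varphi$, where
\[
J_1=r\sigma\big(e^{\ii\varphi}\Pi\partial v+e^{-\ii\varphi}\bPi\db v\big),\qquad
J_2=\ii\sigma\big(e^{\ii\varphi}\Pi\partial v-e^{-\ii\varphi}\bPi\db v\big).
\]
Since $\bPi=\Pi e^{-2\ii\Theta}$, Lemma~\ref{lem:scalar}(a) yields
\[
\partial_rJ_1+\partial_\varphi J_2=2r\,\Pi\big(\db(\sigma\partial v)+e^{-2\ii\Theta}\partial(\sigma\db v)\big)=0.
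\]
On $\Omega_k$, replace $\tilde v$ by $\tilde v-v_k$ and integrate by parts. By \eqref{eq:bounds}, $(\tilde v-v_k)^TJ_1=O(r^\delta e^{-\delta r})$, so there is no contribution from $r=0$ or $r=\infty$. The integrals along the bounding rays converge absolutely. On the ray shared by $\Omega_k$ and $\Omega_{k+1}$, the terms containing $\tilde v$ cancel. Therefore
\[
\cE(v,\tilde v)=\sum_{k=0}^{N-1}(v_{k+1}-v_k)^T\int_0^\infty J_2(r,(2k+1)\pi)\,dr.
\]
Write $\nu_j=j/N$. Lemma~\ref{lem:scalar}(b,d) and the reality of $v_k$ give
\begin{align*}
\int_0^\infty J_2(r,(2k+1)\pi)\,dr&=\sum_{j=1}^{N-1}\ii e^{\ii\pi\nu_j}e^{2\pi\ii\nu_jk}\,\Pi T^{\nu_j}\hat v_j,\\
(v_{k+1}-v_k)^T&=\sum_{j=1}^{N-1}(e^{-2\pi\ii\nu_j}-1)e^{-2\pi\ii\nu_jk}\,\hat v_j^*.
\end{align*}
The result follows by summing over $k$, because $\ii e^{\ii\pi\nu}(e^{-2\pi\ii\nu}-1)=2\sin\pi\nu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

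\begin{proof}
Assume (i). Mollification preserves the convex constraint \eqref{eq:lmi}, and \eqref{eq:cyclic} passes to pointwise limits. We may therefore assume that $F$ is $C^1$.

Write the function \eqref{eq:v} as $v=(x,y)$, and put $\tilde v=(x,F(x))$. Since $F$ is Lipschitz, $\tilde v$ satisfies \eqref{eq:bounds}. Proposition~\ref{prop:energy} applies to both $v$ and $\tilde v$, so $\cE(v,\tilde v-v)=0$. Hence
\[
\cE(v,v)=\cE(\tilde v,\tilde v)-\cE(\tilde v-v,\tilde v-v).
\]
By the chain rule, $\partial\tilde v=(\partial x,F'(x)\partial x)$, so \eqref{eq:lmi} gives $\cE(\tilde v,\tilde v)\ge0$. The first $n$ components of $\tilde v-v$ vanish, so $\Pi_{22}\preceq0$ gives $\cE(\tilde v-v,\tilde v-v)\le0$. Thus $\cE(v,v)\ge0$, which is \eqref{eq:cyclic}.

Conversely, assume (ii). Let $F$ be differentiable at $x$, let $z\in\C^n$, and put $w=(z,F'(x)z)$. For $N\ge3$, apply \eqref{eq:cyclic} to $x_k=x+\varepsilon\Rea(ze^{2\pi\ii k/N})$. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ gives $w^*\Pi T^{1/N}w\ge0$. Letting $N\to\infty$ gives (i).
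\end{proof}

\section{Proofs of Theorems~\ref{thm:smallphase} and~\ref{thm:second}}\label{sec:proof2}

The stability statements follow from Corollary~\ref{cor:separator}. For the converse statements, we build oscillations with many harmonics and choose signs so that the unwanted terms nearly cancel. What remains is interpolated by the gradient of a convex function. Convex interpolation of periodic data in a lifted dimension is also used by Kharitenko and Scherer \cite{KS}.

\subsection{Auxiliary results}

\begin{lemma}[Cancelling signs]\label{lem:signs}
For every $\delta>0$ there are $L$ and $\epsilon_1,\dots,\epsilon_L\in\{\pm1\}$ such that
\begin{enumerate}[label=(\alph*)]
\item $|\sum_k\epsilon_kh_k^2|\le\delta\sum_k|h_k|^2$ whenever $h_k=\lambda e^{\ii kt}+\lambda'e^{\ii kt'}$ with $\lambda,\lambda'\in\C$ and $t,t'\in\R$;
\item $|\sum_k\epsilon_ke^{\ii kt}|\le\delta\sum_k|1-e^{\ii kt}|^2$ for all $t\in\R$.
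\end{enumerate}
\end{lemma}

\begin{proof}
For $J$ a power of two, there is a Rudin--Shapiro polynomial $R_0(t)=\sum_{k=1}^J\pm e^{\ii kt}$ with $\|R_0\|_\infty\le\sqrt{2J}$ \cite{Rudin}. Put $L=4J$ and
\[
R(t)=R_0(t)(1-e^{\ii Jt})(1-e^{2\ii Jt})=\sum_{k=1}^L\epsilon_ke^{\ii kt}.
\]
Then $\|R\|_\infty\le\sqrt{8L}$ and $R(0)=R'(0)=0$.

In (a), we may assume that $\tau=(t-t')/2$ satisfies $|\tau|\le\pi/2$. Put $k'=k-(L+1)/2$ and $\rho=\min\{1,L|\tau|\}$. We can write
\[
h_k=e^{\ii k'(t+t')/2}(p\cos k'\tau+q\sin k'\tau),\qquad |p|^2+|q|^2=2(|\lambda|^2+|\lambda'|^2).
\]
We claim that
\begin{equation}\label{eq:lower}
\sum_k|h_k|^2=|p|^2\sum_k\cos^2k'\tau+|q|^2\sum_k\sin^2k'\tau\ge\frac{L}{32}\big(|p|^2+\rho^2|q|^2\big).
\end{equation}
The two sums are $\frac12(L\pm\sin L\tau/\sin\tau)$. If $|\tau|\ge\pi/L$, both are at least $L/4$. If $|\tau|\le\pi/L$, the first is at least $L/2$, and the second is at least $(2\tau/\pi)^2\sum_kk'^2\ge L^3\tau^2/32$. This proves \eqref{eq:lower}.

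In $\sum_k\epsilon_kh_k^2$, the coefficients of $p^2$, $pq$ and $q^2$ are an average, a first difference and a second difference of the function $s\mapsto\sum_k\epsilon_ke^{\ii k's}$, with step $2\tau$. By Bernstein's inequality, they are bounded by $\|R\|_\infty$, $\rho\|R\|_\infty$ and $\rho^2\|R\|_\infty$, respectively. Thus (a) holds once $64\sqrt{8/L}\le\delta$.

For (b), let $|t|\le\pi$ and $\rho=\min\{1,L|t|/2\}$. Taylor's formula and Bernstein's inequality give $|R(t)|\le2\rho^2\|R\|_\infty$, while \eqref{eq:lower} gives $\sum_k|1-e^{\ii kt}|^2\ge L\rho^2/8$. The same $L$ suffices.
\end{proof}

\begin{lemma}[Convex interpolation]\label{lem:convex}
Let $0\in E\subset\R^q$, $S\in\R^{q\times q}$, $f:E\to\R$ and $c>0$. Suppose that
\begin{equation}\label{eq:bregman}
f(u')-f(u)-\langle Su,u'-u\rangle\ge c\|u'-u\|^2\qquad\text{for all }u,u'\in E.
\end{equation}
Then there is a convex function whose gradient $\Phi$ belongs to $\cN[0]$ and satisfies $\Phi(u)=Su$ on $E$.
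\end{lemma}

\begin{proof}
For large $\ell$, the left side of \eqref{eq:bregman} is at least $\|Su'-Su\|^2/(2\ell)$. By \cite{ALM}, under this condition $f$ extends to a convex function on $\R^q$ whose gradient is Lipschitz and equals $Su$ on $E$. Its Hessian is positive semidefinite almost everywhere.
\end{proof}

\begin{lemma}[Interpolation by phase-bounded plants]\label{lem:plant}
Let $0<a,b<\pi$, let $\omega_1,\dots,\omega_L>0$ be distinct, and let $\gamma_k\neq0$ satisfy $-a<\angle\gamma_k<b$. There is a scalar $g\in\cG(a,b)$ with $g(\ii\omega_k)=\gamma_k$ for all $k$.
\end{lemma}

\begin{proof}
Let $\psi$ map the unit disk conformally onto the strip $-a<\Ima z<b$, with $\psi(0)=0$. Choose $z_k$ with $\psi(z_k)=\log\gamma_k$. For $\eta>0$, put
\[
\psi_k(s)=\psi\Big(\frac{\eta z_k}{s-\ii\omega_k+\eta}\Big),\qquad
h(s)=\sum_k\big(\psi_k(s)+\overline{\psi_k(\bar s)}\big).
\]
At each $s=\ii\omega$ with $\omega\in[0,\infty]$, all terms but at most one are $O(\eta)$, uniformly in $\omega$. For small $\eta$, the values $h(\ii\omega)$ therefore stay in a fixed compact subset of the strip, and $h(\ii\omega_k)=\log\gamma_k+O(\eta)$.

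As a function of $\zeta=(s-1)/(s+1)$, the function $e^h$ is holomorphic near the closed unit disk and has real Taylor coefficients. Approximate it uniformly within $\eta$ by a real polynomial. Then correct the values at $s=\pm\ii\omega_k$ by adding a real Lagrange polynomial in $\zeta$, which has size $O(\eta)$. For small $\eta$, the result is the required plant.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smallphase}}

\begin{proof}
If \eqref{eq:smallphase} holds, the intervals $[a-\frac\pi2,\frac\pi2-b]$ and $[\alpha-\frac\pi2,\frac\pi2-\alpha]$ have a common point $\beta$. Then $\Pi_\beta$ in \eqref{eq:Pibeta} is admissible for $F$, and
\[
\Gamma^*\Pi_\beta\Gamma=-2\He(e^{\ii\beta}G(\ii\omega))\prec0\qquad\text{for all }\omega\in[0,\infty].
\]
Corollary~\ref{cor:separator} with $\Delta_0=0$ gives stability.

If $\max\{a,b\}+\alpha>\pi$, Lemma~\ref{lem:plant} gives a scalar $g\in\cG(a,b)$ with $|\angle(-g(\ii))|\le\alpha$. By Proposition~\ref{prop:double}, stability fails for $gI_2$.

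Suppose finally that $a+b>\pi$. The set $\{-1/z:z\ne0,\ -a<\angle z<b\}$ is an open sector of opening greater than $\pi$. Hence $2$ is a sum of two of its elements, which we write as $1+\lambda$ and $1-\lambda$. Take signs from Lemma~\ref{lem:signs} with $\delta|\lambda|\le1/4$, and put $c_k=1+\epsilon_k\lambda$. By Lemma~\ref{lem:plant}, there is a scalar $g\in\cG(a,b)$ with $g(\ii k)=-1/c_k$ for $k=1,\dots,L$.

On $\C^L=\R^{2L}$, let $S=\diag(c_k)$ and $x(t)=(e^{\ii kt})_{k=1}^L$. Let $E$ consist of this curve and the origin. Put $f=L/2$ on the curve and $f(0)=0$. For $u=x(t)$ and $u'=x(t-\tau)$, the left side of \eqref{eq:bregman} is
\[
\Rea\sum_kc_k(1-e^{\ii k\tau})
=\tfrac12\|u-u'\|^2-\Rea\Big(\lambda\sum_k\epsilon_ke^{\ii k\tau}\Big)
\ge\tfrac14\|u-u'\|^2.
\]
Here we used Lemma~\ref{lem:signs}(b), which includes $\sum_k\epsilon_k=0$. If exactly one of $u,u'$ is zero, the left side is $L/2=\frac12\|u-u'\|^2$. Lemma~\ref{lem:convex} now gives a gradient $\Phi\in\cN[0]$ with $\Phi(x(t))=Sx(t)$. By Lemma~\ref{lem:osc}, $(gI_{2L},\Phi)$ is not stable.
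\end{proof}

\subsection{Proof of Theorem~\ref{thm:second}}

\begin{proof}
For small $\eta>0$, put $a'=\max\{a,\varepsilon\}+\eta$ and $b'=\max\{b,\varepsilon\}+\eta$. Then $a'+b'<\pi$ and $\max\{a',b'\}=\mu+\eta$. The plants $G$, $G\oplus G$ and $G\oplus H$ all belong to $\cG(a',b')$. By Theorem~\ref{thm:smallphase}, letting $\eta\to0$, their nonlinear radii are at least $\pi-\mu$.

For the upper bounds, fix $\pi-\mu<\alpha<\pi/2$. Choose $0<\omega_0<\infty$ and $w\in\C^n$ such that $z=-G(\ii\omega_0)w$ satisfies $z^*w\ne0$ and $|\angle z^*w|<\alpha$. Proposition~\ref{prop:double} gives $\tNL(G\oplus G)\le\alpha$. It remains to find $H\in\mathcal H_\varepsilon$ with $\tNL(G\oplus H)\le\alpha$. We do this in three steps.

\emph{Step 1: the oscillation.}
Put $\lambda=z^*w$ and $\chi=\overline{z^Tw}$. Choose $c>0$ such that $\lambda-3c\neq0$ and $|\angle(\lambda-3c)|<\alpha$. Fix $L$ and signs from Lemma~\ref{lem:signs} with $\delta|\chi|\le c$, and choose $\zeta_k$ with $\zeta_k^2=\epsilon_k$. Let $\eta$ now be the reciprocal of a large integer, and put $\omega_k=\omega_0(1+k\eta)$. The curve
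\[
u(t)=(\zeta_ke^{\ii\omega_kt})_{k=1}^L\in\C^L=\R^{2L}
\]
is periodic. Define $p_k(u)=-\Rea(G(\ii\omega_k)w\,u_k)$ and $q_k(u)=\Rea(w\,u_k)$, and define real matrices $X,Y$ by
\[
Xu=\begin{bmatrix}\sum_kp_k\\[1pt] \big(p_k+\eta\sum_{l\ne k}q_l\big)_{k=1}^L\\[1pt] \eta u\end{bmatrix},
\qquad
Yu=\begin{bmatrix}\sum_kq_k\\[1pt] \big(-\eta p_k-\sum_{l\ne k}q_l\big)_{k=1}^L\\[1pt] -\eta u\end{bmatrix}.
\]
By Lemma~\ref{lem:plant}, there are scalar plants $g_k\in\cG(\varepsilon,\varepsilon)$ with $g_k(\ii\omega_k)=1/\eta$ and $g_k(\ii\omega_l)=\eta$ for $l\ne k$. Put
\[
H=g_1I_n\oplus\dots\oplus g_LI_n\oplus I_{2L}\in\mathcal H_\varepsilon.
\]
Comparing the harmonics in each block shows that $Xu(t)$ is the periodic response of $-(G\oplus H)$ to $Yu(t)$. By Lemma~\ref{lem:osc}, it suffices to find $F\in\cN[\alpha]$ with $F(Xu(t))=Yu(t)$.

\emph{Step 2: the compression to the range of $X$.}
The middle blocks cancel the products of different harmonics in the first block. More precisely, for $u,u'$ in the unit ball,
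\[
2\langle Yu,Xu'\rangle=2\sum_kq_k(u)^Tp_k(u')+O(\eta)=\langle\lambda u+\chi\bar u,u'\rangle+O(\eta).
\]
Consequently,
\[
2X^TY=S+cI+\Delta,\qquad\text{where}\quad Su=2cu+\chi\bar u,
\]
and $\Delta$ tends to multiplication by $\lambda-3c$ as $\eta\to0$. Fix $\eta$ so small that $\Delta\in\cK[\alpha]$.

The real-linear map $S$ is symmetric. Let $E$ consist of the curve $u(t)$ and the origin. A difference of two points of $E$ has the form $e=(\zeta_kh_k)_k$, with $h_k$ as in Lemma~\ref{lem:signs}(a). Therefore
\[
\langle Se,e\rangle\ge2c\|e\|^2-|\chi|\,\Big|\sum_k\epsilon_kh_k^2\Big|\ge c\|e\|^2.
\]
Lemma~\ref{lem:convex}, applied with $f(u)=\frac12\langle Su,u\rangle$, gives $\Phi\in\cN[0]$ that agrees with $S$ on $E$.

\emph{Step 3: extension to the whole space.}
The last block of $X$ shows that $X$ has full column rank. Complete it to an invertible real matrix $V=[X\ \ X_1]$, and put $Z=X_1^TY$. For $\gamma>0$, define $F$ by
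\[
V^TF(Xu+X_1u')=
\begin{bmatrix}\frac12(\Phi(u)+\Delta u)\\0\end{bmatrix}
+\begin{bmatrix}\frac c2I&Z^T\\Z&\gamma I\end{bmatrix}\begin{bmatrix}u\\u'\end{bmatrix}.
\]
For large $\gamma$, the square matrix on the right is positive semidefinite. The right side then belongs to $\cN[\alpha]$ as a function of $(u,u')$, and congruence invariance gives $F\in\cN[\alpha]$. At $(u,u')=(u(t),0)$, the right side equals $V^TYu(t)$. Hence $F(Xu(t))=Yu(t)$.

Letting $\alpha\downarrow\pi-\mu$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A regular concave quadratic constraint with complex coefficients on the Jacobian of a real Lipschitz map is equivalent to a frequency-domain inequality for the map. The multiplier follows the geometric mean from the constraint to its conjugate. For phase bounds, this leads to a small phase theorem that is necessary and sufficient over plants of all sizes. Nonlinear perturbations differ from real matrices in two respects. The plant phases at all nonnegative frequencies must fit in one interval of length $\pi$ for the whole class to be stable, and a small second phase no longer improves the guaranteed margin.

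We have not obtained a formula for $\tNL(G)$ for an arbitrary individual plant, and we do not claim that the multipliers \eqref{eq:Psi} generate all valid ones. The nonlinear constructions in Section~\ref{sec:proof2} use a dimension that grows as the threshold is approached. It remains open how much of the margin in \eqref{eq:source} survives in a fixed dimension, in particular for two channels.

\end{document}
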